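# A sharp threshold for undermodelling detection in Sign-Perturbed-Sums identification of ergodic and fading-memory systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UD-SPS algorithm of Carè, Campi, Csáji and Weyer builds exact confidence regions for linear regression models with independent symmetric noise, and signals undermodelling by returning an empty region. Its detection guarantee requires the unmodelled dynamics to be correlated with regressors chosen in advance. We construct an exact region that keeps this guarantee and also detects without that condition. For stationary ergodic data, with no moment, mixing or excitation assumption, it detects every mechanism that any valid procedure can detect almost surely. At confidence $1-\delta$ it needs, to first order as $\delta\to0$, $\log(1/\delta)/I$ observations, where $I$ is an explicit information rate, and no valid procedure needs fewer. A corresponding sharp threshold holds for fading-memory systems with an arbitrary bounded deterministic input and i.i.d. noise having a density.

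*Keywords:* System identification; confidence regions; undermodelling; distribution-free results; finite sample results

## 1. Introduction

A confidence region for the parameters of a system is meaningful only if the model class describes the system. When it does not, a small region can be more misleading than a point estimate, since it appears to certify accuracy.

Sign-Perturbed Sums (SPS) [2,3] gives regions with exact finite sample coverage when the noise is independent and symmetric. Carè, Campi, Csáji and Weyer [1] showed that these regions keep shrinking even when the model is wrong. Their remedy, UD-SPS, correlates the residuals with a few extra regressors. Their main result, [1, Theorem 5], states that the UD-SPS region is eventually empty under moment and convergence assumptions and a *detectability condition*: the extra regressors must improve the limiting least squares fit.

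This condition can fail for long delays, nonlinearities and coloured noise. Moreover, the theorem does not say how much data detection takes. We address both points.

### 1.1. Aim and structure of the paper

We introduce CD-SPS (SPS with Context-based Detection), which has the following properties.

- Its coverage is exact when the model is correct. For a fixed number of perturbations and any mechanism, its region is almost surely contained in the UD-SPS region for all large samples.
- For stationary ergodic data and a fixed confidence level, either the region is eventually empty almost surely, or it covers a fixed parameter with exactly the nominal probability at every sample size. In the second case, no valid procedure issues a warning with probability above its nominal error level.
- It attains the best possible first-order trade-off between confidence and sample size. This holds for all stationary ergodic data, and for fading-memory systems with bounded deterministic input and i.i.d. noise having a density.
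- For the same fading-memory systems with independent, symmetric and tight noise, it detects every persistent model error.

Section 2 recalls UD-SPS. Section 3 establishes limits that apply to all valid procedures, and Section 4 shows that CD-SPS attains them; the main result is Theorem 5. Sections 5 and 6 discuss usage and an example, and Section 7 concludes.

### 1.2. Related literature

The closest work is [1]. Later studies give sample complexity bounds for SPS [4] and treat ARX systems [5], both for correctly specified models.

Specification tests that are consistent against general alternatives go back at least to Bierens [6]. Relative entropy as the limit on the decay of significance levels is classical [7], and was studied for signed rank tests of symmetry by Ho [8]. The log-optimality of the likelihood ratio between a law and its symmetrization appears in [9]. Recent theories of optimal testing for composite hypotheses cover i.i.d. data [10,11] and Markov chains [12]; lower semicontinuity of relative entropy is a key tool in [11], as it is here. In our problem the data are real valued with arbitrary ergodic dependence, or are driven by an arbitrary bounded input. The null hypothesis also contains an unbounded regression parameter and nonstationary noise. To our knowledge, the results below are new in this setting.

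Several ingredients are borrowed. Testing by universal coding is developed in [13], and betting on signs to test symmetry is reviewed in [14]. Adding a statistic that is usually zero under the null is the power enhancement idea of [15]. Describing divergent parameters by a chain of subspaces is the basis of astral space [16].

## 2. The UD-SPS algorithm

### 2.1. The set-up

The user postulates
$$Y_t=\varphi_t^T\theta^*+N_t,\qquad \theta^*\in\mathbb R^d. \tag{1}$$
The mechanism is *matching* if (1) holds with $\{N_t\}$ independent, symmetric about zero, and independent of the input. Let $X_t=[\varphi_t^T\ \psi_t^T]^T$, where $\psi_t$ contains $s\ge0$ extra regressors. In the FIR case, $X_t=[U_{t-1},\dots,U_{t-d-s}]^T$. Put $\varepsilon_t(\theta)=Y_t-\varphi_t^T\theta$.

A *procedure* measurably constructs a set $C_n\subseteq\mathbb R^d$ from the input, the outputs $Y_1,\dots,Y_n$, and independent randomization. It is *valid at level $\delta$* if $\mathbb P\{\theta^*\in C_n\}\ge1-\delta$ for every deterministic input and every matching mechanism. An empty set is a warning. Logarithms are natural, and $\overline{\mathbb R}=[-\infty,\infty]$.

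### 2.2. Review of UD-SPS

Choose integers $m>q>0$ and put $\delta=q/m$. Let $\alpha_{0,t}=1$, and let $\alpha_{i,t}$, $1\le i<m$, be independent fair signs, independent of the data. Define
$$Q_i(\theta)=R_n^{-1/2}\,\frac1n\sum_{t=1}^n\alpha_{i,t}X_t\varepsilon_t(\theta),\qquad R_n=\frac1n\sum_{t=1}^nX_tX_t^T,$$
using a pseudoinverse if necessary. The region $\widehat\Theta^{UD}_n$ consists of those $\theta$ for which $\|Q_0(\theta)\|^2$ has rank at most $m-q$ among the $\|Q_i(\theta)\|^2$, in increasing order. An independent uniform permutation breaks ties.

**Theorem 1** ([1, Theorem 5]). *Let $m,q$ be fixed and the input deterministic. Assume that $R_n\to\bar R\succ0$, that $n^{-1}\sum_{t\le n}X_tY_t\to\bar Y$ w.p.1 for a finite vector $\bar Y$, and that $\sum_t\|X_t\|^4/t^2$ and $\sum_t\mathbb E[Y_t^2]^2/t^2$ are finite. If*
$$\bar R^{-1}\bar Y\notin\mathbb R^d\times\{0\}^s, \tag{2}$$
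*then, w.p.1, $\widehat\Theta_n^{UD}$ is empty for all large $n$.*

## 3. Valid procedures in the presence of undermodelling

### 3.1. The true data generation mechanism

We consider two classes.

**(E) Ergodic mechanisms.** The process $(X_t,Y_t)_{t\in\mathbb Z}$ is stationary and ergodic.

**(F) Fading-memory mechanisms.** The regressors are of FIR form, $(U_t)_{t\in\mathbb Z}$ is any deterministic sequence in a bounded interval $[-B,B]$, and
$$Y_t=f_t+N_t,\qquad f_t=f(U_{t-1},U_{t-2},\dots),$$
where $f$ is continuous on $[-B,B]^{\mathbb N}$ in the product topology. The $N_t$ are independent and satisfy one of the following:

- **(F1)** they have a common density $p$, not necessarily symmetric;
- **(F2)** they are symmetric about zero, and $\sup_t\mathbb P\{|N_t|>K\}\to0$ as $K\to\infty$.

Class (F) includes all linear systems with absolutely summable impulse response, and their cascades with continuous static nonlinearities. No input average is assumed to converge.

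### 3.2. The information carried by the signs

Reflect the output about the prediction: $\tilde Y_t=2\varphi_t^T\theta-Y_t$. Define
$$L_t=\min(Y_t,\tilde Y_t),\qquad H_t=\max(Y_t,\tilde Y_t),$$
and let $S_t=1,0,-1$ according as $Y_t$ is greater than, equal to, or less than $\tilde Y_t$. Thus $S_t=\operatorname{sign}\varepsilon_t(\theta)$, and changing this sign leaves $L_t$ and $H_t$ unchanged.

We use the same notation on the compact space $\Omega$ of all two-sided sequences $(X_t,Y_t,\tilde Y_t)$ with entries in $\overline{\mathbb R}$. Let
$$\mathcal G=\sigma(X_t,L_t,H_t:t\in\mathbb Z),\qquad \mathcal F_t=\mathcal G\vee\sigma(S_u:u<t),$$
and
$$\rho(b)=\tfrac12\big[(1+b)\log(1+b)+(1-b)\log(1-b)\big],\qquad |b|\le1.$$
The function $\rho$ is convex, $\rho(0)=0$, and $b^2/2\le\rho(b)\le\rho(\pm1)=\log2$.

For a stationary law $\nu$ on $\Omega$, put $\beta_t=\mathbb E_\nu[S_t\mid\mathcal F_t]$ and
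$$J(\nu)=\mathbb E_\nu\,\rho(\beta_0)=\mathbb E_\nu\log(1+\beta_0S_0). \tag{3}$$
The two expressions agree because $\{S_0=0\}\in\mathcal G$. By stationarity, $J(\nu)=0$ if and only if the nonzero signs are independent and fair given $\mathcal G$.

Under (E), let $J(\theta)$ be the value of (3) for the law of $(X_t,Y_t,2\varphi_t^T\theta-Y_t)_t$, and set
$$I=\inf_\theta J(\theta),\qquad I_n=nI. \tag{4}$$

Under (F1), set
$$I_n=\inf_\theta\sum_{t=1}^nD(f_t-\varphi_t^T\theta), \tag{5}$$
where, with $p_\pm(e)=p(\pm e-\Delta)$,
$$D(\Delta)=\mathbb E\,\rho\big(\mathbb E[\operatorname{sign}(\Delta+N_1)\mid|\Delta+N_1|]\big)=\int_0^\infty(p_++p_-)\,\rho\Big(\frac{p_+-p_-}{p_++p_-}\Big)de .$$
The integrand is continuous in $(p_+,p_-)$ and is at most $(p_++p_-)\log2$. Since translation is continuous in $L^1$, $D$ is continuous. Jensen's inequality gives $D(\Delta)\to\log2$ as $|\Delta|\to\infty$, so $D$ extends continuously to $\overline{\mathbb R}$.

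Let $\mathcal B$ be the class of continuous functions $b$ of finitely many of the variables $X_t,L_t,H_t$ ($t\in\mathbb Z$) and $Y_t$ ($t<0$), such that $\sup|b|<1$ and $b=0$ when $L_0=H_0$.

**Lemma 1.** *For $b\in\mathcal B$, the function $\log(1+bS_0)$ is continuous on $\Omega$, and*
$$J(\nu)=\sup_{b\in\mathcal B}\mathbb E_\nu\log(1+bS_0).$$
*In particular, $J$ is weakly lower semicontinuous.*

**Proof.** The sign $S_0$ is locally constant off $\{L_0=H_0\}$, and $b$ vanishes on that set. This gives continuity.

The listed variables generate $\mathcal F_0$, and $\beta_0$ maximizes the conditional expectation of $\log(1+bS_0)$. So the supremum is at most $J(\nu)$.

Conversely, for $0<a<1$, concavity gives $\mathbb E_\nu\log(1+a\beta_0S_0)\ge aJ(\nu)$. Approximate $a\beta_0$ in $L^1(\nu)$ by continuous functions of finitely many listed variables with values in $[-a,a]$. The expectations converge because $\log(1+\cdot)$ is Lipschitz on $[-a,a]$. Multiplying an approximant by $\min\{1,K|\arctan H_0-\arctan L_0|\}$ puts it in $\mathcal B$, and this factor tends to $1$ on $\{S_0\ne0\}$ as $K\to\infty$. Finally, let $a\uparrow1$. □

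Since we assume no excitation, we must control parameters that tend to infinity.

**Lemma 2.** *Every sequence $(\theta_n)$ in $\mathbb R^d$ has a subsequence for which there are subspaces $\mathbb R^d=V_0\supset\dots\supset V_k$ and a vector $\theta^\circ$ with the following properties.*

*(i) The limit $c(z)=\lim z^T\theta_n$ exists for every $z$. It equals $z^T\theta^\circ$ on $V_k$ and is infinite elsewhere. Moreover, $z_n^T\theta_n\to c(z)$ whenever $z_n\to z$ within one of the strata $V_0\setminus V_1,\dots,V_{k-1}\setminus V_k,\ V_k$.*

*(ii) Under (E), the law $\nu_c$ of $(X_t,Y_t,2c(\varphi_t)-Y_t)_t$ satisfies $J(\nu_c)\ge J(\theta^\circ)$.*

*Consequently, the infimum in (4) is attained.*

**Proof.** Suppose $V_i$ has been constructed, and project $\theta_n$ onto it. If the projections are bounded, pass to a subsequence along which they converge to some $\theta^\circ$, and stop. Otherwise, pass to a subsequence along which their norms diverge and their directions converge to a unit vector $v\in V_i$, and put $V_{i+1}=V_i\cap v^\perp$. If $z_n\to z$ within $V_i\setminus V_{i+1}$, then $z_n^T\theta_n\to\operatorname{sign}(z^Tv)\cdot\infty$. The dimension drops at each step, so (i) follows.

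For (ii), realize both processes on the space of $(X,Y)$, and use superscripts $c$ and $\circ$. When $\varphi_t\in V_k$, their triples $(L_t,H_t,S_t)$ coincide. When $\varphi_t\notin V_k$, the output $Y_t$ is the only finite member of $\{L_t^c,H_t^c\}$. Hence $\mathcal F_0^\circ\subseteq\mathcal F_0^c$.

The event $E=\{\varphi_0\in V_k\}$ belongs to $\mathcal F_0^\circ$, and on it $\beta_0^\circ=\mathbb E[\beta_0^c\mid\mathcal F_0^\circ]$. Jensen's inequality gives $\mathbb E[1_E\rho(\beta^\circ_0)]\le\mathbb E[1_E\rho(\beta_0^c)]$. Off $E$, the sign $S_0^c$ is nonzero and determined by $\varphi_0$, so $\rho(\beta_0^c)=\log2\ge\rho(\beta_0^\circ)$. This proves (ii).

Finally, take a minimizing sequence in (4). Along the subsequence, the corresponding laws converge weakly to $\nu_c$. By Lemma 1, $J(\theta^\circ)\le J(\nu_c)\le I$. □

### 3.3. The limits of detection

The next lemma is a conditional form of the classical change of measure argument.

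**Lemma 3.** *Fix $\theta$ and any mechanism. Let $\mathcal H$ be a $\sigma$-algebra determined by the data, with respect to which the input and $|\varepsilon_1(\theta)|,\dots,|\varepsilon_n(\theta)|$ are measurable. Put*
$$W_n=\sum_{t=1}^n\log\big(1+S_t\,\mathbb E[S_t\mid\mathcal H,S_1,\dots,S_{t-1}]\big).$$
*If $C_n$ is valid at level $\delta$, then $\mathbb P\{\theta\notin C_n,\ W_n\le w\}\le\delta e^w$ for every $w$.*

**Proof.** Condition on $\mathcal H$, and let $K$ be the number of nonzero residuals. By the chain rule, a sign pattern $\sigma$ of positive conditional probability has probability $2^{-K}e^{W_n(\sigma)}$. Let $r(\sigma)$ be the probability that the procedure excludes $\theta$ on that pattern.

Attaching independent fair signs to the given magnitudes defines a matching mechanism with parameter $\theta$. Validity therefore gives $\sum_\sigma2^{-K}r(\sigma)\le\delta$. It follows that
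$$\sum_{\sigma:W_n(\sigma)\le w}2^{-K}e^{W_n(\sigma)}r(\sigma)\le\delta e^w.\qquad\square$$

**Theorem 2** (Limits of Detection). *Let $C_n$ be valid at level $\delta_n$.*

*(a) If (E) holds and $J(\theta^\circ)=0$, then $\mathbb P\{\theta^\circ\in C_n\}\ge1-\delta_n$ for every $n$.*

*(b) If (E) or (F1) holds and*
$$\liminf_{n\to\infty}\frac{\log(1/\delta_n)-I_n}{n}>0,$$
*then, w.p.1, $C_n$ is nonempty for all large $n$.*

**Proof.** Under (E), apply Lemma 3 at a minimizer $\theta_n=\theta^\circ$ of $J$, with $\mathcal H=\mathcal F_1$. Then $W_n=\sum_{t\le n}\log(1+\beta_tS_t)$. If $J(\theta^\circ)=0$, then $W_n=0$, and $w=0$ gives (a).

For (b), choose $\eta>0$ such that $\log(1/\delta_n)\ge I_n+2\eta n$ for large $n$. The summands in Lemma 3 have uniformly bounded fourth moments, because $u\log^4u$ is bounded on $(0,2]$. Under (E), the ergodic theorem gives $W_n/n\to I$ w.p.1.

Under (F1), choose a deterministic $\theta_n$ that attains (5) to within $1$, and let $\mathcal H$ be generated by the residual magnitudes. The summands are independent, with means $D(f_t-\varphi_t^T\theta_n)$. The fourth moment bound gives $\mathbb P\{W_n>I_n+\eta n\}=O(n^{-2})$.

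In both cases, $W_n\le I_n+\eta n$ eventually, w.p.1. By Lemma 3,
$$\mathbb P\{\theta_n\notin C_n,\ W_n\le I_n+\eta n\}\le e^{-\eta n}$$
for large $n$. The Borel–Cantelli lemma completes the proof. □

## 4. CD-SPS: a modified UD-SPS method

### 4.1. Formal definition of CD-SPS

A *question*, asked at time $t$, has one of two forms:

- "Is $Z_{t+u}\le\tau$?", where $u\in\mathbb Z$, $\tau\in\mathbb Q$, and $Z$ is $L$, $H$ or a component of $X$;
- "Is $S_{t-u}>0$?", where $u\ge1$.

A *context map* is a finite set of questions. Fix in advance any enumeration of all context maps. Suppose map $j$ has $r_j$ questions and largest shift $|u|$ equal to $u_j$. For $u_j<t\le n-u_j$, its answers form the *context* $A_t\in\{0,1\}^{r_j}$. Summing over these times, define
$$\Lambda_j(\theta)=\max_{b:\{0,1\}^{r_j}\to[-1,1]}\sum_t\log\big(1+b(A_t)S_t\big)=\sum_{a:\,n_a>0}n_a\,\rho\Big(\frac{n_a^+-n_a^-}{n_a}\Big). \tag{6}$$
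Here $n_a^\pm$ counts the times with $A_t=a$ and $S_t=\pm1$, and $n_a=n_a^++n_a^-$. Put
$$\mathrm{pen}_{n,j}=(2^{r_j}+2d+3)\log(n+1),\qquad G_0(\theta)=\max_{j\le n}\big(\Lambda_j(\theta)-\mathrm{pen}_{n,j}\big)_+ .$$
Define $G_i(\theta)$ in the same way, replacing $S_t$ by $\alpha_{i,t}S_t$ everywhere, including in the questions.

| CD-SPS-Indicator($\theta$) |
|---|
| 1. Using the signs of UD-SPS, compute the pairs $(G_i(\theta),\lVert Q_i(\theta)\rVert^2)$ for $0\le i<m$. |
| 2. Sort the pairs in increasing lexicographic order, breaking ties with the permutation of UD-SPS. |
| 3. Return 1 if pair $0$ has rank at most $m-q$, and 0 otherwise. |

The region $\widehat\Theta_n^{CD}$ is the set where the indicator equals 1. We also define
$$g_n=\min_{\theta\in\mathbb R^d}G_0(\theta).$$
The minimum exists because $G_0$ takes finitely many values.

### 4.2. The idea behind CD-SPS

The score $\Lambda_j$ measures how well the residual signs can be predicted from their contexts. Perturbed signs cannot be predicted. Furthermore, varying $\theta$ produces only polynomially many patterns of signs and contexts, so a logarithmic penalty controls the whole parameter space.

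**Lemma 4.** *For any fixed data, $i\ge1$ and $x>0$,*
$$\mathbb P\Big\{\sup_\theta G_i(\theta)\ge x\Big\}\le\frac{e^{-x}}{(n+1)^2}.$$

**Proof.** Fix $j$ and $\theta$, and let $\Lambda$ be the perturbed score. The perturbed context $A_t$ involves only signs $\alpha_{i,u}$ with $u<t$. Thus $\prod_t(1+b(A_t)\alpha_{i,t}S_t)$ has mean one for each fixed $b$. Its average $M$ over independent uniform values $b(a)\in[-1,1]$ also has mean one.

For integers $u,v\ge0$,
$$\frac12\int_{-1}^1(1+b)^u(1-b)^v\,db=\frac{2^{u+v}}{(u+v+1)\binom{u+v}u}\ge\frac{\max_{|b|\le1}(1+b)^u(1-b)^v}{u+v+1},$$
since a binomial probability is at most one. Applying this to each context gives $e^\Lambda\le(n+1)^{2^{r_j}}M$. By Markov's inequality,
$$\mathbb P\{\Lambda-\mathrm{pen}_{n,j}\ge x\}\le e^{-x}(n+1)^{-2d-3}. \tag{7}$$

If $2^{r_j}>n$, then $\Lambda\le n\log2<\mathrm{pen}_{n,j}$, so map $j$ can be ignored. Otherwise $2r_j\le2^{r_j}\le n$. The score depends on $\theta$ only through the signs of the affine functions $\varepsilon_t(\theta)$ and $\tilde Y_t(\theta)-\tau$, where $t\le n$ and $\tau$ is a threshold of map $j$. These functions do not involve the perturbations, and there are at most $(r_j+1)n$ of them. By Fact A1 in the Appendix, they have at most
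$$(2(r_j+1)n+1)^d\le(n+1)^{2d}$$
sign patterns. Sum (7) over these patterns and over $j\le n$. □

**Theorem 3** (Finite Sample Behaviour). *Fix any data.*

*(a) With probability at least $1-(m-1)/(n+1)^2$,*
$$\widehat\Theta_n^{CD}=\widehat\Theta_n^{UD}\cap\{\theta:G_0(\theta)=0\}.$$

*(b) If $g_n>0$, then*
$$\mathbb P\{\widehat\Theta_n^{CD}\ne\emptyset\}\le\frac{e^{-g_n}}{\delta(n+1)^2}.$$

**Proof.** Let $x\downarrow0$ in Lemma 4. With the probability stated in (a), all of $G_1,\dots,G_{m-1}$ vanish identically. A parameter with $G_0(\theta)>0$ then has rank $m$, and every other parameter has its UD-SPS rank.

For (b), if $\theta$ is accepted, at least $q$ indices $i\ge1$ satisfy $G_i(\theta)\ge G_0(\theta)\ge g_n$. The expected number of indices with $\sup_\theta G_i(\theta)\ge g_n$ is at most $me^{-g_n}/(n+1)^2$. Apply Markov's inequality. □

### 4.3. CD-SPS with correct system specification

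**Theorem 4** (Exact Confidence). *Suppose the mechanism is matching with parameter $\theta^*$, or (E) holds with $J(\theta^*)=0$. Then, for every $n$,*
$$\mathbb P\{\theta^*\in\widehat\Theta_n^{CD}\}=1-q/m.$$

**Proof.** Condition on the input and the magnitudes $|\varepsilon_t(\theta^*)|$. This fixes every $X_t,L_t,H_t$, and leaves the nonzero signs independent and fair. The $m$ vectors $(\alpha_{i,t}S_t)_{t\le n}$ are therefore i.i.d. Each pair $(G_i,\|Q_i\|^2)$ is the same function of its vector. After random tie breaking, the rank of pair $0$ is uniform. □

For fixed $m$, Theorem 3(a) and the Borel–Cantelli lemma show that, under any mechanism,
$$\widehat\Theta_n^{CD}\subseteq\widehat\Theta_n^{UD}\quad\text{for all large }n,\ \text{w.p.1}. \tag{8}$$
In particular, CD-SPS is strongly consistent whenever UD-SPS is; see [1, Theorem 4].

### 4.4. CD-SPS in the presence of undermodelling

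Consider arrays $(z_{n,t})_{1\le t\le n}$ with values in a compact metric space. We say that they have *limit law* $\nu$ along a subsequence if, for every $k$, the empirical distribution of the windows $(z_{n,t-k},\dots,z_{n,t+k})$ converges weakly to the corresponding marginal of $\nu$. By a diagonal argument, every subsequence has a further subsequence with a limit law. Limit laws are stationary.

**Lemma 5.** *If $(X_t,Y_t,2\varphi_t^T\theta_n-Y_t)_{t\le n}$ has limit law $\nu$ along a subsequence, then $\liminf G_0(\theta_n)/n\ge J(\nu)$ along that subsequence.*

**Proof.** Fix $b\in\mathcal B$ and $\eta>0$. By uniform continuity, there is a function $b'$ of the same variables, constant on the cells of a finite grid with rational thresholds, such that $|b'|\le\sup|b|$ and
$$|\log(1\pm b')-\log(1\pm b)|\le\eta.$$
A past output equals $H_u$ if $S_u>0$, and equals $L_u$ otherwise. Hence the answers of some context map $j$ determine the grid cell. Let $b_t$ be $b$ evaluated on the data around time $t$. For $n\ge j$, (6) gives
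$$G_0(\theta_n)\ge\sum_t\log(1+b_tS_t)-n\eta-\mathrm{pen}_{n,j}.$$
The penalty is $O(\log n)$. By the continuity in Lemma 1, the sum divided by $n$ tends to $\mathbb E_\nu\log(1+bS_0)$. Let $\eta\downarrow0$ and take the supremum over $b$. □

**Theorem 5** (Undermodelling Detection). *Run CD-SPS at levels $\delta_n=q_n/m_n$. Assume one of the following.*

*(a) (E) or (F1) holds, and*
$$\limsup_{n\to\infty}\frac{\log(1/\delta_n)-I_n}{n}<0.$$

*(b) (F2) holds, $\log(1/\delta_n)=o(n)$, and the model error is persistent, in the sense that*
$$\liminf_{n\to\infty}\ \inf_\theta\frac1n\sum_{t=1}^n\min\{1,|f_t-\varphi_t^T\theta|\}>0. \tag{9}$$

*(c) The assumptions of Theorem 1 hold.*

*Then*
$$\mathbb P\Big[\bigcup_{\bar n=1}^\infty\bigcap_{n=\bar n}^\infty\{\widehat\Theta_n^{CD}=\emptyset\}\Big]=1.$$

By Theorem 2(b), no valid procedure can improve the threshold in (a). The algorithm attains it without knowing $I_n$ or which class the mechanism belongs to.

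**Proof.** Case (c) follows from (8) and Theorem 1. For the other cases we show that, w.p.1,
$$\liminf_n\frac{g_n-I_n}n\ge0\quad\text{under (E) or (F1)}, \tag{10}$$
$$\liminf_n\frac{g_n}n>0\quad\text{under (F2) and (9)}. \tag{11}$$
In each case it follows that $g_n\ge\log(1/\delta_n)$ eventually. Given the data, Theorem 3(b) then bounds the probability of a nonempty region by $(n+1)^{-2}$, and the Borel–Cantelli lemma finishes the proof.

Throughout, $\theta_n$ minimizes $G_0$ at sample size $n$.

*Step 1: class (E).* Fix a realization for which the ergodic theorem gives $(X_t,Y_t)$ its own law as limit law, and for which Lemma 6 of the Appendix holds. Take a subsequence realizing $\liminf g_n/n$. Refine it so that Lemma 2 applies to $(\theta_n)$ and the arrays in Lemma 5 have a limit law $\nu$. We claim that $\nu=\nu_c$.

Let $P_n$ be the empirical distribution of $(\varphi_t,Y_t)$, and let $P$ be its weak limit. Each set $F=V_i\times\mathbb R$ is closed, and $P_n(F)\to P(F)$ by Lemma 6. Also, $\limsup P_n(C\cap F)\le P(C\cap F)$ for every closed $C$. By the portmanteau theorem, the restrictions of $P_n$ to $F$ converge weakly to that of $P$. Subtracting, the same holds on each stratum times $\mathbb R$.

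On each of these sets, Lemma 2(i) allows us to apply Fact A2 to the maps $(z,y)\mapsto(z,y,2z^T\theta_n-y)$. Summing over the strata, we find that $\tilde Y_0=2c(\varphi_0)-Y_0$ almost surely under $\nu$. Stationarity gives the same relation at all times, so $\nu=\nu_c$. Lemmas 5 and 2(ii) now give
$$\liminf g_n/n\ge J(\nu_c)\ge J(\theta^\circ)\ge I.$$

*Step 2: limit laws in class (F).* Fix a realization for which Lemma 7 of the Appendix holds, and put $c_t=\varphi_t^T\theta_n$. From any subsequence, extract one along which $(X_t,f_t,c_t,N_t)_{t\le n}$ has a limit law $\lambda$.

Lemma 7 is uniform in $\theta$. Integrals of continuous functions under $\lambda$ can therefore be computed by averaging over the noise with $\theta$ fixed, and then substituting $\theta_n$. This has three consequences under $\lambda$:

- every $N_t$ is finite, by tightness;
- under (F1), the $N_t$ are i.i.d. with density $p$ and independent of the sequence $(X,c)$;
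- under (F2), $N_0$ is symmetric about zero given $(X,c)$.

The function $f$ is a uniform limit of continuous functions of finitely many inputs. Hence, under $\lambda$, each $f_t$ is still a function of $X$.

The relations $Y_t=f_t+N_t$ and $\tilde Y_t=2c_t-Y_t$ are continuous wherever $N_t$ is finite. So the arrays in Lemma 5 have as limit law the image $\nu$ of $\lambda$ under these relations. Note that $c_t=(L_t+H_t)/2$ is $\mathcal G$-measurable, also when it is infinite.

*Step 3: class (F1).* Given $(X,c)$, the triples $(L_t,H_t,S_t)$ are independent. Thus $\beta_0=\mathbb E[S_0\mid X,c,L_0,H_0]$, and
$$J(\nu)=\mathbb E_\lambda D(f_0-c_0).$$
Infinite values of $c_0$ contribute $\log2$ to both sides. Since $D$ is continuous on $\overline{\mathbb R}$, along the subsequence
$$\liminf\frac{g_n}n\ge J(\nu)=\lim\frac1n\sum_{t=1}^nD(f_t-\varphi_t^T\theta_n)\ge\limsup\frac{I_n}n.$$
The initial subsequence was arbitrary, so (10) holds.

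*Step 4: class (F2).* Suppose that $g_n/n\to0$ along a subsequence. Step 2 and Lemma 5 give $J(\nu)=0$. Then $Y_0$ and $\tilde Y_0$ have the same conditional law given $\mathcal G$, and hence given $(X,c)$. As $Y_0$ is finite, so is $c_0$.

Given $(X,c)$, the law of $Y_0$ is now symmetric about both $c_0$ and $f_0$. A probability law on $\mathbb R$ has at most one centre of symmetry, since two would make it invariant under a nonzero translation. Thus $c_0=f_0$ almost surely. Along the subsequence,
$$\frac1n\sum_{t=1}^n\min\{1,|f_t-\varphi_t^T\theta_n|\}\to0,$$
which contradicts (9). This proves (11). □

Lemma 2 and Theorems 2(a), 4 and 5(a) give the necessary and sufficient condition that replaces (2) for ergodic mechanisms.

**Corollary 1.** *Assume (E), and fix $m$ and $q$.*

*If $I>0$, then, w.p.1, $\widehat\Theta_n^{CD}$ is eventually empty.*

*If $I=0$, there is a $\theta^\circ$ whose nonzero residuals have independent fair signs, given the input and all residual magnitudes. For every $n$, CD-SPS covers $\theta^\circ$ with probability exactly $1-q/m$, and every procedure valid at level $q/m$ is empty with probability at most $q/m$.*

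**Remark 1.** Under (E), suppose that $Y_t=f_t+N_t$, where $f_t$ is any function of the input, the noise is independent of the input, and $N_0$ is symmetric about zero. By uniqueness of the centre of symmetry, $I=0$ exactly when $f_t=\varphi_t^T\theta$ almost surely for some $\theta$ and the law of the noise is invariant under all sign changes. Thus every error in the noise-free dynamics is detected. So is every nonzero autocorrelation of a square integrable noise.

For independent outputs, we can also give an explicit sample size.

**Theorem 6** (Finite Sample Detection). *Let the input be deterministic and the outputs independent. Suppose that context map $j\le n$ asks only about $X$, and put*
$$\gamma=\inf_\theta\frac1n\sum_a\Big|\sum_{t:A_t=a}\mathbb E\operatorname{sign}\varepsilon_t(\theta)\Big|.$$
*If $0<\eta<1$ and $n\gamma^2\ge26\big(\mathrm{pen}_{n,j}+\log\frac1{\delta\eta}\big)$, then $\mathbb P\{\widehat\Theta_n^{CD}=\emptyset\}\ge1-2\eta$.*

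**Proof.** Write $\omega=\mathrm{pen}_{n,j}$ and $\ell=\log(1/(\delta\eta))$. Let $\theta$ vary, and let $w$ range over the $\pm1$-valued functions of the context. For any data, the vector $(w(A_t)S_t)_t$ takes at most $2^{2^{r_j}}(2n+1)^d\le e^\omega$ values. By Fact A3, with probability at least $1-\eta$, for all $\theta$,
$$\sum_a|n_a^+-n_a^-|=\max_w\sum_tw(A_t)S_t\ge n\gamma-\sqrt{2n}\,(2\sqrt\omega+\sqrt\ell).$$
Using $\rho(b)\ge b^2/2$ and the Cauchy–Schwarz inequality in (6), we obtain
$$\sqrt{\Lambda_j(\theta)}\ge\gamma\sqrt{n/2}-2\sqrt\omega-\sqrt\ell\ge\sqrt\omega+\sqrt\ell,$$
because $\gamma\sqrt{n/2}\ge\sqrt{13(\omega+\ell)}\ge3\sqrt\omega+2\sqrt\ell$. Hence $g_n\ge\ell$, and Theorem 3(b) applies. □

## 5. Computational aspects of CD-SPS and practical usage

The scores (6) are computed from counts. The function $G_0$ is constant on the faces of an arrangement of $O(n^2\log n)$ hyperplanes. For fixed $d$, therefore, $g_n$ can be found by evaluating polynomially many faces. The enumeration of the context maps does not affect Theorem 5, but it matters for moderate $n$, so small and physically plausible maps should come first.

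The statistic $g_n$ needs no random perturbations and can be monitored continuously. Assume (E), and discard the model class at time
$$T=\inf\{n:g_n\ge\log(1/\delta)\}.$$
If $J(\theta^\circ)=0$, then $G_0(\theta^\circ)$ has the law of $G_1(\theta^\circ)$. Lemma 4 gives
$$\mathbb P\{T<\infty\}\le\delta\sum_{n\ge1}(n+1)^{-2}<\delta.$$
The same bound holds for every matching mechanism.

If $I>0$, then (10) gives, w.p.1, $T<\infty$ and
$$\limsup_{\delta\to0}\frac{T}{\log(1/\delta)}\le\frac1I.$$
This is optimal. Let $T'$ be any stopping rule with false alarm probability at most $\delta$ under all matching mechanisms, and let $0<\eta<1$. Take $n=\lfloor(1-\eta)\log(1/\delta)/I\rfloor$, and let $C_n$ be empty if $T'\le n$ and $\mathbb R^d$ otherwise. Lemma 3, with $w=(1-\eta/2)\log(1/\delta)$ and $W_n$ as in Theorem 2, shows that $\mathbb P\{T'\le n\}\to0$ as $\delta\to0$.

This also gives, for ergodic data, an order selection scheme of the kind proposed in [1, Section 7]: always use the smallest FIR order not yet discarded. Suppose some order has $I=0$, and let $d^*$ be the smallest such order. With probability at least $1-\delta$, the selected order never exceeds $d^*$ and eventually equals it.

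## 6. An example

Let the $U_t$ be independent fair signs, let $d=1$, and let
$$Y_t=U_{t-1}+\kappa U_{t-k}+N_t,\qquad\kappa\ne0,\quad k>s+1.$$
The noise is i.i.d. centred Gaussian with variance $v\ge0$, independent of the input.

Here $\bar R$ is the identity and $\bar Y=[1,0,\dots,0]^T$, so (2) fails. UD-SPS itself fails too. The variables $\alpha_{i,t}U_{t-a}(\kappa U_{t-k}+N_t)$, $1\le a\le s+1$, are centred, have variance $\kappa^2+v$, and are uncorrelated for distinct $(i,a,t)$. By the central limit theorem for finitely dependent sequences, the vectors $\sqrt n\,Q_i(1)$ converge jointly to i.i.d. nondegenerate Gaussian vectors. For fixed $m$ and $q$, therefore,
$$\mathbb P\{1\in\widehat\Theta_n^{UD}\}\to1-q/m.$$

In contrast, CD-SPS is eventually empty w.p.1. For $v>0$,
$$I=\min_u\tfrac12\big[D(\kappa+u)+D(\kappa-u)\big]>0.$$
For $v=0$, the input determines the signs, so $J(\theta)=\mathbb P\{\varepsilon_0(\theta)\ne0\}\log2$. The minimum is $I=\frac12\log2$, attained at $\theta=1\pm\kappa$. To first order, $2\log_2(1/\delta)$ observations are then necessary and sufficient. The hardest parameters to reject differ from the least squares limit $\theta=1$.

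Increasing $s$ would restore (2) in this example. If $U_{t-k}$ is replaced by $U_{t-1}U_{t-2}$, however, (2) fails for every $s$, while Remark 1 still gives $I>0$.

## 7. Conclusions and future work

CD-SPS retains the exact coverage, consistency and detection guarantees of UD-SPS. For stationary ergodic mechanisms, it replaces the sufficient condition (2) by the necessary and sufficient condition $I>0$. Under (E) and (F1), it attains the optimal detection threshold.

The optimality is of first order and holds for each fixed mechanism. We have not determined the behaviour at the threshold, or the sharp threshold under (F2). Smaller penalties for moderate samples also deserve study.

## Appendix. Useful results

We use three standard facts.

**Fact A1** ([17]). *A family of $M$ affine functions on $\mathbb R^d$ has at most $\sum_{l=0}^d2^l\binom Ml\le(2M+1)^d$ sign patterns in $\{-1,0,1\}^M$.*

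**Fact A2** (Extended continuous mapping, [18]). *Let finite measures $P_n$ converge weakly to $P$ on a separable metric space. Let $h_n,h$ be measurable maps into a metric space, with $h_n(z_n)\to h(z)$ whenever $z_n\to z$. Then $P_n\circ h_n^{-1}\to P\circ h^{-1}$ weakly.*

**Fact A3** (Symmetrization, the finite maximal inequality and bounded differences, [19]). *Let $Y_1,\dots,Y_n$ be independent. Consider a family of vectors $(h_t(Y_t))_{t\le n}\in[-1,1]^n$ that has at most $e^\omega$ distinct members for each realization. With probability at least $1-\eta$,*
$$\sup_h\sum_t\big(\mathbb Eh_t(Y_t)-h_t(Y_t)\big)\le2\sqrt{2n\omega}+\sqrt{2n\log(1/\eta)}.$$

We also need two uniform laws of large numbers.

**Lemma 6.** *Under (E), w.p.1, the frequency of $\{\varphi_t\in V\}$ converges to $\mu(V)$ simultaneously for all subspaces $V\subseteq\mathbb R^d$, where $\mu$ is the law of $\varphi_0$.*

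**Proof.** Call a subspace $W$ *minimal* if each of its proper subspaces has strictly smaller $\mu$-measure. If $W$ is minimal and has dimension $i\ge1$, then $i$ independent samples from $\mu$ span $W$ with positive probability. These events are disjoint for different $W$ of dimension $i$, so there are only countably many minimal subspaces. The ergodic theorem applies to all of them simultaneously, and also gives weak convergence of the empirical distribution to $\mu$.

Every $V$ contains a minimal subspace of the same measure: take one of smallest dimension. Thus the lower limit of the frequency of $V$ is at least $\mu(V)$. The upper limit is at most $\mu(V)$ because $V$ is closed. □

**Lemma 7.** *Under (F), the following holds w.p.1. For every $k$ and every continuous function $h$ on the compact space of extended-real windows, the variables $h_t(\theta)=h\big((X_u,f_u,\varphi_u^T\theta,N_u)_{|u-t|\le k}\big)$ satisfy*
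$$\sup_\theta\frac1n\Big|\sum_{k<t\le n-k}\big(h_t(\theta)-\mathbb Eh_t(\theta)\big)\Big|\to0.$$

**Proof.** By separability, it suffices to treat one $h$. Up to an arbitrarily small uniform error, we may assume that $h$ depends on each $\varphi_u^T\theta$ only through a fixed finite grid. The regressors are deterministic, so by Fact A1 the supremum then ranges over a deterministic family of $O(n^d)$ sums.

Each sum splits into $2k+1$ sums of independent bounded variables. By Hoeffding's inequality, a deviation of size $\eta n$ has exponentially small probability for each $\eta>0$. A union bound and the Borel–Cantelli lemma complete the proof. □

## References

[1] A. Carè, M.C. Campi, B.Cs. Csáji, E. Weyer, Facing undermodelling in Sign-Perturbed-Sums system identification, Systems Control Lett. 153 (2021) 104936.

[2] B.Cs. Csáji, M.C. Campi, E. Weyer, Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models, IEEE Trans. Signal Process. 63 (2015) 169–181.

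[3] E. Weyer, M.C. Campi, B.Cs. Csáji, Asymptotic properties of SPS confidence regions, Automatica 82 (2017) 287–294.

[4] Sz. Szentpéteri, B.Cs. Csáji, Sample complexity of the Sign-Perturbed Sums method, arXiv:2409.01243.

[5] A. Carè, E. Weyer, B.Cs. Csáji, M.C. Campi, Signed-Perturbed Sums estimation of ARX systems: Exact coverage and strong consistency, arXiv:2402.11528.

[6] H.J. Bierens, Consistent model specification tests, J. Econometrics 20 (1982) 105–134.

[7] R.R. Bahadur, Some Limit Theorems in Statistics, SIAM, 1971.

[8] Nguyen-van-Ho, Asymptotic efficiency in the Bahadur sense for the signed rank tests, in: Proc. Prague Symposium on Asymptotic Statistics (1973), vol. II, 127–156.

[9] N.W. Koning, Measuring evidence against exchangeability and group invariance with e-values, arXiv:2310.01153.

[10] S. Agrawal, A. Ram, A. Ramdas, On stopping times of power-one sequential tests: Tight lower and upper bounds, arXiv:2504.19952.

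[11] A. Ram, A. Ramdas, Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$, arXiv:2604.03218.

[12] A. Sethi, K.S. Sagar, S. Agrawal, D. Basu, P.N. Karthik, Asymptotically optimal sequential testing with Markovian data, arXiv:2602.17587.

[13] B. Ryabko, J. Astola, Universal codes as a basis for time series testing, Stat. Methodol. 3 (2006) 375–397.

[14] A. Ramdas, P. Grünwald, V. Vovk, G. Shafer, Game-theoretic statistics and safe anytime-valid inference, arXiv:2210.01948.

[15] J. Fan, Y. Liao, J. Yao, Power enhancement in high-dimensional cross-sectional tests, Econometrica 83 (2015) 1497–1541.

[16] M. Dudík, R.E. Schapire, M. Telgarsky, Convex analysis at infinity: An introduction to astral space, arXiv:2205.03260.

[17] H. Edelsbrunner, Algorithms in Combinatorial Geometry, Springer, 1987.

[18] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

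[19] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
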